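# The Sharp Threshold for Estimating the Number of Components in Sub-Exponential Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact separation at which the number of components of a high-dimensional mixture becomes estimable. The data form an $n\times p$ matrix with $p\asymp n$. The noise entries are independent and sub-exponential, their laws are unknown and may all differ, and their variances average to at most $\sigma^2$ in each row and column. Let $W$ be the smallest Ward distance between two clusters. Under an incoherence condition on the centers, a polynomial-time stepwise procedure finds the order with probability tending to one whenever $W\ge(1+\delta)\sigma^2\sqrt{np}$. It uses no knowledge of $\sigma$ or $\delta$. The number of clusters is unrestricted, the clusters may have any sizes from two upward, and the centers may be linearly dependent. With $1-\delta$ in place of $1+\delta$, no estimator is uniformly consistent, even for Gaussian noise of known variance.

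**Keywords:** Mixture Models, Order Estimation, Phase Transition, Heteroskedastic Noise, Stepwise Goodness-of-Fit.

## 1 Introduction

Nearly every use of a finite mixture model begins with a choice of its order $K$. For a fixed mixture in fixed dimension, the order can be estimated consistently by penalized likelihood (Keribin (2000); Manole and Khalili (2021)), from moment matrices (Dacunha-Castelle and Gassiat (1997)), or from the rank of an operator linking conditionally independent variables (Kwon and Mbakop (2021)). When the dimension $p$ is comparable to the sample size $n$, consistency requires the components to be separated. The basic question is how much separation is needed.

Most answers concern Gaussian noise with identity covariance. Write $\Delta$ for the smallest distance between two centers and $n_{\min}$ for the smallest cluster size. Qing (2026) counts large singular values. This succeeds when $n_{\min}\Delta^2$ exceeds about $8(\sqrt n+\sqrt p)^2$ times the squared condition number of the matrix of centers, so the centers must be linearly independent. Gassiat and Naulet (2026) allow any geometry and obtain optimal error exponents for $\Delta\le K^{-1/2}$, where the required sample size is exponential in $K$. They show that the dimension costs $n_{\min}\Delta^2\gtrsim\sqrt{np}$, up to absolute constants. Exact constants have been studied for the simpler task of telling a balanced mixture with random centers from pure noise (Lesieur et al. (2016); Banks et al. (2018)). There the spectral transition of Baik et al. (2005) appears.

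For unknown sub-exponential noise, Anonymous (n.d.) adapts the stepwise goodness-of-fit (StGoF) method that Jin et al. (2023) developed for networks. That manuscript, our starting point, allows every entry of the data matrix to have its own distribution. Its guarantee requires a bounded number of balanced clusters, a $K$-th singular value far above the noise, and $\Delta^2\gg\sigma^2n$, so that all labels are recovered exactly. It identifies the unknown $\sigma$, the choice of cut-off and the reliance on exact recovery as its main obstacles.

We find the exact boundary of what is possible in this model. It is expressed through the smallest merging cost of Ward (1963),

$$W=\min_{a\ne b}\frac{n_an_b}{n_a+n_b}\|\theta_a-\theta_b\|^2,\tag{1}$$

where $\theta_a$ and $n_a$ are the center and size of cluster $a$. Our contributions, for $p\asymp n$ and incoherent centers, are as follows.

- The minimax threshold for estimating $K$ is $W=\sigma^2\sqrt{np}$, including the constant. For equal cluster sizes it reads $\Delta^2=2K\sigma^2\sqrt{p/n}$.
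- One polynomial-time procedure attains it for every $K\le n/2$, all cluster sizes of at least two, and any rank of the centers. The clusters may overlap so heavily that labels cannot be estimated much better than by guessing.
- Ignorance of the noise costs nothing. The procedure knows neither $\sigma$ nor any noise law, while the lower bound holds for Gaussian noise with known variance.

Several ingredients are borrowed. The stepwise format and the non-splitting property come from Jin et al. (2023), spectral projection from Vempala and Wang (2004), and the four-point score from Bunea et al. (2020). Our rank statistic combines the independent blocks of Kwon and Mbakop (2021) with Gaussian frequencies, used on projected data by Gassiat and Naulet (2026) and sampled as in Rahimi and Recht (2007). Landa et al. (2022, 2026) equalize row and column variances by rescaling. We do so by adding noise, which leaves the signal unchanged. Other spectral approaches to unknown variance profiles are given by Stephan and Massoulié (2022) and Bao et al. (2026). The lower bound uses the second moment method of Banks et al. (2018). The main new result is the upper bound.

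**Organization.** Section 2 gives the model and the procedure, and Section 3 states the theorems. Section 4 contains examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The $k$-th singular value of $A$ is $\sigma_k(A)$, taken to be zero beyond the rank, and
$$S(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
Throughout, $L=\lceil\log n\rceil$, $\mathrm i=\sqrt{-1}$, $0/0=0$, and $n$ is large.

## 2 Model and Methodology

We observe row vectors

$$X_i=\theta_{z_i}+\epsilon_i\in\mathbb R^{1\times p},\qquad i=1,\dots,n,$$

or $X=P+E$ in matrix form. The labels $z_i\in\{1,\dots,K\}$ and the distinct centers $\theta_a$ are deterministic and unknown. Put $C_a=\{i:z_i=a\}$, $n_a=|C_a|$ and $d_{ab}=\theta_a-\theta_b$. When $K=1$, set $W=\infty$. Fix constants $\sigma>0$, $B\ge\max(1,2\sigma)$ and $\kappa\in(1/4,1/2)$. None of them is known to the procedure.

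**Assumption 1.** *The entries $\epsilon_{ij}$ are independent and centered, with $\|\epsilon_{ij}\|_{\psi_1}\le B$. Moreover, $\sum_j\operatorname{Var}(\epsilon_{ij})\le\sigma^2p$ for every $i$, and $\sum_i\operatorname{Var}(\epsilon_{ij})\le\sigma^2n$ for every $j$.*

**Assumption 2.** *We have $B^{-1}\le p/n\le B$, and $n_a\ge2$ for every $a$.*

**Assumption 3.** *For all $a\ne b$, $\|d_{ab}\|_\infty\le n^{-\kappa}\|d_{ab}\|$.*

Let $\mathcal M_n(\rho)$ be the class of models, of any order, that satisfy Assumptions 1–3 and $W\ge\rho\,\sigma^2\sqrt{np}$.

**Remark 1.** *Assumption 3 says that no coordinate dominates the difference between two centers. A random direction satisfies it with high probability. It also follows from the bounded entries and the separation $\Delta\gg\sqrt n$ assumed in Anonymous (n.d.). Section 4.2 shows that neither Assumption 3 nor $n_a\ge2$ can simply be dropped.*

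For a $p\times m$ matrix $Q$ and four distinct rows, define the four-point score

$$D_Q(i,i';k,l)=\frac{|\langle (X_i-X_{i'})Q,\,(X_k-X_l)Q\rangle|}{\|(X_k-X_l)Q\|}.$$

The procedure first identifies and removes the small clusters. It then counts the large ones without assigning labels to their rows. All auxiliary random choices are independent of each other and of the data.

**Input:** Data matrix $X$ (initialize with $M=\sqrt n\,L^7$).

**(a) Pilot graph.** Place each column in $J_0$ with probability $1/L$, and let $J$ be the set of other columns. Let $Q_0$ be the coordinate projection onto $J_0$. Form a graph $\Gamma$ on the rows by joining $i$ and $i'$ if $D_{Q_0}(i,i';k,l)\le L^2$ for all $k,l$. Remove each connected component with at most $n/M$ rows, and call the set of remaining rows $R$.

**(b) Variance padding.** This subroutine takes a set $T\subset R$ and the current value of $M$. For $i\in T$, let $\widehat P_i$ be the average of $X_k$ over those $k\in T$ that equal $i$ or are adjacent to $i$ in $\Gamma$. Let $X^\circ$ and $\widehat E$ be the $n\times p$ matrices that agree with $X$ and $X-\widehat P$ on $T\times J$ and vanish elsewhere. For each level $s\in\{1/L,2/L,\dots,L\}$, set

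$$\widehat\alpha_i=\Big(sp-\sum_j\widehat E_{ij}^2\Big)_+,\qquad \widehat\beta_j=\Big(sn-\sum_i\widehat E_{ij}^2\Big)_+,\qquad Y_{ij}=X^\circ_{ij}+\Big(\frac{\widehat\alpha_i\widehat\beta_j}{\sum_k\widehat\alpha_k}\Big)^{1/2}g_{ij},$$

where the $g_{ij}$ are independent standard normal variables. Let $V\in\mathbb R^{p\times m}$ contain the top $m=\lfloor M\rfloor$ right singular vectors of $Y$. Set to zero every row of $V$ that is indexed by $J_0$ or has norm above $1/L$. Call the result $Q_s(T)$.

**(c) Peeling.** While $M\ge L^{3/2}$, do the following. Form a new graph on $R$ by joining $i$ and $i'$ if
$$D_Q(i,i';k,l)\le L^{3/5}\quad\text{for all }k,l\in R\text{ and all }s,\quad\text{where }Q=Q_s(R\setminus\{i,i',k,l\}).$$
Halve $M$, and then remove from $R$ each component of this graph with at most $n/M$ rows.

Let $\widehat K_0$ be the total number of components removed in (a) and (c).

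**(d) Goodness-of-fit.** Place each row of $R$ in a test set $I$ with probability $1/L$, and put $T=R\setminus I$. Split $J$ into $J_1$ and $J_2$ by fair coin flips. Draw $t_1,\dots,t_n$ from $N(0,L^{-3/4}I_m)$, where $m=\lfloor M\rfloor$.

For each component $A$ of the subgraph of $\Gamma$ induced on $R$, let $\mu_A$ be the average of the rows in $A\cap T$. For each $A$, each level $s$ and $h\in\{1,2\}$, define $F_h(x)\in\mathbb C^n$ by

$$F_h(x)_r=\frac1{\sqrt n}\prod_{j\in J_h}\Big(1+\mathrm i\,(Q_s(T)t_r)_j\,(x_j-\mu_{A,j})\Big),$$

and put
$$H_{A,s}=\frac1n\sum_{i\in I\cap A}F_1(X_i)F_2(X_i)^T.$$
Let $H_s$ be block diagonal with blocks $H_{A,s}$, and let $H_s=0$ if $R$ is empty. The test score for $k$ remaining clusters is

$$\phi^{(k)}=n^{1/4}\max_s\sigma_{k+1}(H_s).$$

**(e) Termination.** For $k=0,1,2,\dots$, stop at the first $k$ with $\phi^{(k)}\le1$, and output $\widehat K=\widehat K_0+k$.

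The procedure uses polynomially many arithmetic operations and singular value decompositions.

**Remark 2.** *The features in (d) are affine in each coordinate. Hence $\mathbb EF_h(X_i)=F_h(\theta_{z_i})$ for a test row, whatever its noise laws, and the expectation of $H_s$ has rank at most the number of remaining clusters. This holds at every level $s$. We can therefore maximize over $s$ instead of estimating $\sigma$.*

## 3 Theoretical Guarantee

The final value $M_*$ of $M$ is deterministic and lies in $[L^{3/2}/2,L^{3/2})$. Call a cluster *large* if $n_a>n/M_*$, and *small* otherwise. Let $K_1<M_*$ be the number of large clusters. In Theorems 1–4, $\delta>0$ is fixed and all bounds are uniform over $\mathcal M_n(1+\delta)$.

**Definition 1.** *A graph on a union of clusters has the non-splitting property (NSP) if any two rows of the same cluster are adjacent.*

**Theorem 1.** *With probability $1-O(n^{-D})$ for every fixed $D$, all graphs in (a) and (c) have the NSP, and the removed components are exactly the small clusters.*

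**Theorem 2 (Null case: $k=K_1$).** *With probability $1-O(n^{-1/4})$, we have $\phi^{(K_1)}\le n^{-1/12}$.*

**Theorem 3 (Underfitting case: $k<K_1$).** *With probability $1-O(n^{-1/4})$, we have $\phi^{(k)}>n^{1/12}$ for all $k<K_1$.*

Any cut-off between $n^{-1/12}$ and $n^{1/12}$ would thus serve in (e). Combining the three theorems gives our main result.

**Theorem 4 (Consistency above the threshold).** *For every fixed $\delta>0$,*
$$\sup_{\mathcal M_n(1+\delta)}\mathbb P(\widehat K\ne K)=O(n^{-1/4}).$$

The constant cannot be lowered, even when the order is known up to two candidates.

**Theorem 5 (Impossibility below the threshold).** *Fix $\delta\in(0,1)$, and restrict $\mathcal M_n(1-\delta)$ to models with $N(0,\sigma^2)$ noise. In each of the following problems, the sum of the two worst-case error probabilities of any test is at least a positive constant for all large $n$.*

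*(i) Testing $K=k$ against $K=k+1$, for any $1\le k\le\delta n/8$ and any aspect ratio allowed by Assumption 2.*

*(ii) Testing cluster proportions $\pi+o(1)$ against $\pi'+o(1)$, where $\pi$ and $\pi'$ are fixed positive probability vectors of different lengths. Here we require $p/n\le\gamma_0$, for a constant $\gamma_0(\pi,\pi',\delta)>0$.*

The Ward distance enters the upper bound in two ways. First, it forces every difference $d_{ab}$ to have a fixed fraction of its length in singular directions of $P$ above the spectral threshold. This is so even if other singular values are small or zero. Second, it gives $\sum_{b\ne a}\|d_{ab}\|^{-2}\le n/W=O(1)$ for every $K$. This summability keeps the rank problem in (d) well conditioned as $K$ grows.

## 4 Examples

### 4.1 Equal Cluster Sizes

If every cluster has $n/K$ rows, then $W=n\Delta^2/(2K)$, and Theorem 4 applies when
$$\Delta^2\ge(2+\delta)K\sigma^2\sqrt{p/n}.$$
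For fixed $K$, this improves the condition $\Delta^2\gg\sigma^2n$ by a factor of order $n$. The centers may lie on a line, in which case counting singular values cannot work. For binary data one may take $\sigma^2=1/4$. For Poisson data with bounded means, one may take the largest row or column average of $P$.

When $p/n$ is small, so is the permitted $\Delta/\sigma$. With Gaussian noise, even an oracle that knows the centers then confuses the two closest clusters with probability near $1/2$. The order is nevertheless found exactly. At the other extreme, if $K\ge L^{3/2}$, every cluster is small and Theorem 1 recovers all the labels.

### 4.2 The Role of the Assumptions

Suppose $p\le n/2$. Take two centers $\pm\sigma e_1$, uniformly random labels, and no noise in the first column. The data have the same law as a single cluster whose first column has noise $\pm\sigma$. Yet $W\sim n\sigma^2$ is above the threshold. So some incoherence is necessary.

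Now suppose $p\ge2n$. A noiseless singleton with a center drawn uniformly from $\{\pm\sigma\}^p$ looks exactly like one more row of a cluster centered at zero, with noise $\pm\sigma$. Here $W\sim p\sigma^2$ is again above the threshold. So singletons must be excluded.

## 5 Discussion

### 5.1 The Scope of the Threshold

The threshold is a minimax statement, and particular configurations can be easier. For example, exhaustive search detects many equal clusters with random centers below the spectral threshold (Banks et al. (2018)). We have treated only $p\asymp n$, and we do not know whether the exponent $1/4$ in Assumption 3 can be reduced.

### 5.2 Finite Samples

The powers of $L$ were chosen to dominate unknown constants, and step (c) recomputes a decomposition for every quadruple of rows. The procedure shows what is attainable in polynomial time, but it is not tuned for practice, and we report no simulations. A fast version with finite-sample calibration remains to be developed.

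## References

Anonymous (n.d.). A stepwise goodness-of-fit method for estimating the number of components in sub-exponential mixtures. Manuscript.

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability*, 33:1643–1697.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64:4872–4894.

Bao, Z., Cheong, K. M., Li, Y., and Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. *arXiv:2609.11169*.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111:120–135.

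Bunea, F., Giraud, C., Luo, X., Royer, M., and Verzelen, N. (2020). Model assisted variable clustering: Minimax-optimal recovery and algorithms. *The Annals of Statistics*, 48:111–137.

Dacunha-Castelle, D. and Gassiat, E. (1997). The estimation of the order of a mixture model. *Bernoulli*, 3:279–299.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics.

Erdős, L., Krüger, T., and Schröder, D. (2019). Random matrices with slow correlation decay. *Forum of Mathematics, Sigma*, 7:e8.

Gassiat, E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. *arXiv:2612.04129*.

Jin, J., Ke, Z. T., Luo, S., and Wang, M. (2023). Optimal estimation of the number of network communities. *Journal of the American Statistical Association*, 118:2101–2116.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A*, 62:49–66.

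Kwon, C. and Mbakop, E. (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *The Annals of Statistics*, 49:2178–2205.

Landa, B., Strino, F., Parisi, F., Li, R., and Kluger, Y. (2026). Blind noise equalization for large data matrices under general variance profiles. *arXiv:2611.08784*.

Landa, B., Zhang, T. T. C. K., and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. *SIAM Journal on Mathematics of Data Science*, 4:1420–1446.

Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C., and Zdeborová, L. (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. In *54th Allerton Conference*.

Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *The Annals of Statistics*, 49:3043–3069.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22:1679–1706.

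Qing, H. (2026). Fast estimation of Gaussian mixture components via centering and singular value thresholding. *arXiv:2604.19091*.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems 20*.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145.

Stephan, L. and Massoulié, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. *Mathematical Statistics and Learning*, 5:201–271.

Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, 68:841–860.

Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58:236–244.

# Supplementary Material

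## S.1 Preliminaries

In Sections S.1–S.7 the model lies in $\mathcal M_n(1+\delta)$, and we may assume $\delta\le1$. Constants $c,C>0$ depend only on $(B,\sigma,\kappa,\delta)$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly over the class. We intersect polynomially many such events without comment. All auxiliary randomness may be regarded as drawn in advance.

By (1),
$$\|d_{ab}\|^2\ge W\Big(\frac1{n_a}+\frac1{n_b}\Big)\ge\frac{cn}{\min(n_a,n_b)}.\tag{S.1}$$
For independent centered $\xi_j$ with $\|\xi_j\|_{\psi_1}\le2B$, Bernstein's inequality states that
$$\mathbb P\Big(\Big|\sum_jw_j\xi_j\Big|>x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\|w\|^2},\frac{x}{\|w\|_\infty}\Big\}\Big).\tag{S.2}$$

The next two lemmas are proved in Sections S.5 and S.6, independently of the theorems.

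**Lemma S.1.** *W.o.p., $\Gamma$ has the NSP, adjacent rows have centers within distance $L^3n^{1/4}$, and $\sum_{j\in J}d_{ab,j}^2\ge(1-2/L)\|d_{ab}\|^2$ for all $a\neq b$.*

Outside the proof of this lemma, we condition on $J_0$ and on the data in these columns, and assume that its conclusions hold. Then $\Gamma$ is deterministic, and the noise in the columns $J$ has its original law. Let $R(M)$ be the union of the clusters with more than $n/M$ rows. There are fewer than $M$ such clusters.

**Lemma S.2.** *There are a level $s_*$ and a constant $c_0>0$ with the following property. Let $M\le\sqrt nL^7$, and let $T\subset R(M)$ be deterministic with $|T\cap C_a|\ge(1-2/L)n_a$ for all $C_a\subset R(M)$. Then w.o.p.*
$$\|d_{ab}Q_{s_*}(T)\|\ge c_0\|d_{ab}\|\qquad\text{for all }C_a,C_b\subset R(M).$$

## S.2 Proof of Theorem 2

By Theorem 1, proved in Section S.5, it suffices to analyze step (d) run on the deterministic set $R(M_*)$. Each component $A$ is then a union of large clusters. W.o.p., for all $A$, all $C_a\subset A$ and all $r$,

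$$\frac{n_a}{2L}\le|I\cap C_a|\le\frac{2n_a}L,\qquad\|t_r\|^2\le4L^{3/4},\qquad\max_{j\in J}|\theta_{a,j}-\mu_{A,j}|\le n^{-c}.\tag{S.3}$$

The first bound is Chernoff's. The second is Gaussian concentration with $m\le L^{3/2}$. For the third, any two clusters in $A$ are linked by a chain of fewer than $M_*$ clusters, with consecutive ones containing adjacent rows. By Lemma S.1 and Assumption 3, their centers differ by at most $M_*L^3n^{1/4-\kappa}$ in each coordinate. By (S.2), the noise contributes at most $L(2M_*/n)^{1/2}$ to each coordinate of $\mu_A$ in $J$.

Now condition on everything except the noise in $I\times J$, and assume (S.3). For $i\in I$, the vectors $F_1(X_i)$ and $F_2(X_i)$ are independent, and $\mathbb EF_h(X_i)=F_h(\theta_{z_i})$. Thus the conditional mean $\bar H_s$ of $H_s$ has blocks

$$\bar H_{A,s}=\sum_{a:\,C_a\subset A}\frac{|I\cap C_a|}{n}F_1(\theta_a)F_2(\theta_a)^T,\tag{S.4}$$

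and $\operatorname{rank}\bar H_s\le K_1$. Put $w_r=Q_s(T)t_r$, so that $\|w_r\|\le\|t_r\|$. For $i\in I\cap A$,

$$\mathbb E\|F_h(X_i)\|^2=\frac1n\sum_r\prod_{j\in J_h}\Big(1+w_{r,j}^2\,\mathbb E(X_{ij}-\mu_{A,j})^2\Big)\le e^{CL^{3/4}}=n^{o(1)}.$$

Since the rows are independent, $\mathbb E\|H_s-\bar H_s\|_F^2\le n^{-1+o(1)}$. Markov's inequality and a union bound over the $L^2$ levels give

$$\mathbb P\Big(\max_s\|H_s-\bar H_s\|>n^{-1/3}\Big)\le n^{-1/3+o(1)}.\tag{S.5}$$

Outside this event, Weyl's inequality yields $\phi^{(K_1)}\le n^{1/4-1/3}$. $\square$

## S.3 Proof of Theorem 3

We need the following lemma, proved in the next section.

**Lemma S.3.** *Let $y_1,\dots,y_k\in\mathbb R^m$ satisfy $\sum_{b\ne a}\|y_a-y_b\|^{-2}\le A_0$ for every $a$. For any $\omega>0$, the matrix $\Psi_{ab}=\exp(-\omega\|y_a-y_b\|^2/2)$ satisfies*
$$\lambda_{\min}(\Psi)\ge(4k)^{-1-5A_0/\omega}.$$

Assume $K_1\ge1$. By (S.5), it suffices to prove that $\sigma_{K_1}(\bar H_{s_*})\ge n^{-o(1)}$ w.o.p. Let $Q=Q_{s_*}(T)$. Given $I$, Lemma S.2 applies by the first part of (S.3).

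Fix $h\in\{1,2\}$. Let $Q^{(h)}$ be $Q$ with its rows outside $J_h$ set to zero, and put $y_a=\theta_aQ^{(h)}$. For two large clusters, write $d=d_{ab}$ and let $u$ be the unit column vector along $(dQ)^T$. Then
$$(y_a-y_b)u=\sum_{j\in J}\mathbf 1\{j\in J_h\}\,d_j(Qu)_j.$$
The coin flips are independent of $Q$. With respect to them, this sum has mean $\|dQ\|/2\ge c_0\|d\|/2$, and $\sum_jd_j^2(Qu)_j^2\le n^{-2\kappa}\|d\|^2$. By Hoeffding's inequality, $\|y_a-y_b\|\ge c_0\|d\|/4$ w.o.p. Summing over large clusters and using (S.1),

$$\sum_{b\ne a}\|y_a-y_b\|^{-2}\le C\sum_b\frac{n_b}n\le C.\tag{S.6}$$

For real $x_j$ with $\sum x_j^2\le1/4$, we have $\prod(1+\mathrm ix_j)=e^{\mathrm i\sum x_j}(1+O(\sum x_j^2))$. Hence (S.3) gives, for $C_a\subset A$,
$$\sqrt n\,F_h(\theta_a)_r=\exp\big(\mathrm i(y_a-\mu_AQ^{(h)})t_r\big)+O(n^{-c}).$$
The $t_r$ are independent of the $y_a$. By Hoeffding's inequality, w.o.p. for all $C_a,C_b\subset A$,
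$$F_h(\theta_a)^*F_h(\theta_b)=\exp\big(-L^{-3/4}\|y_a-y_b\|^2/2\big)+O(n^{-c}).$$

Let $\Phi_h$ have columns $F_h(\theta_a)$ for $C_a\subset A$. There are at most $L^{3/2}$ of them. By Lemma S.3 and (S.6),
$$\lambda_{\min}(\Phi_h^*\Phi_h)\ge\exp(-CL^{3/4}\log L)-CL^{3/2}n^{-c}\ge n^{-o(1)}.$$
By (S.4), $\bar H_{A,s_*}=\Phi_1\Omega\Phi_2^T$, where $\Omega$ is diagonal with entries at least $1/(2LM_*)$. This block therefore has one singular value of size at least $n^{-o(1)}$ for each cluster in $A$. Collecting the blocks completes the proof. $\square$

## S.4 Proof of Lemma S.3

We use the classical duality between such eigenvalues and interpolation. Take a unit vector $x\in\mathbb C^k$, and choose $a$ with $|x_a|$ maximal. Define
$$f(t)=\sum_bx_be^{\mathrm i\langle t,y_b-y_a\rangle}.$$
For $t\sim N(0,\omega I_m)$, we have $\mathbb E|f(t)|^2=x^*\Psi x$.

For $b\ne a$, let $u_b=\frac\pi2(y_b-y_a)/\|y_b-y_a\|^2$. Let $U=\sum_{b\ne a}\pm u_b$ with independent uniform signs. For $b\ne a$,
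$$\mathbb Ee^{\mathrm i\langle U,y_b-y_a\rangle}=\prod_{b'\ne a}\cos\langle u_{b'},y_b-y_a\rangle=0,$$
because the factor with $b'=b$ vanishes. Thus $\mathbb E_Uf(t+U)=x_a$ for every $t$.

We have $\sum\|u_b\|^2\le\pi^2A_0/4$. Hoeffding's inequality in Hilbert space (Pinelis (1994)) states that
$$\mathbb P(\|U\|>r)\le2\exp\Big(-\frac{r^2}{2\sum\|u_b\|^2}\Big).$$
This is at most $1/(2k)$ for $r^2=5A_0\log(4k)$. Since $|f|\le k|x_a|$, it follows that
$$\big|\mathbb E_{t,U}\,f(t+U)\mathbf 1\{\|U\|\le r\}\big|\ge|x_a|/2.$$
For fixed $U$, a Gaussian change of measure and the Cauchy–Schwarz inequality give
$$|\mathbb E_tf(t+U)|\le(x^*\Psi x)^{1/2}e^{\|U\|^2/(2\omega)}.$$
Therefore $x^*\Psi x\ge\frac14|x_a|^2e^{-r^2/\omega}$. The claim follows from $|x_a|^2\ge1/k$. $\square$

## S.5 Proofs of Lemma S.1 and Theorem 1

**Lemma S.4.** *Let $Q$ be a deterministic $p\times m$ matrix with $m\le p$ and $\|Q\|\le1$. Take $\tau=L^2$, or take $\tau=L^{3/5}$ if every row of $Q$ has norm at most $1/L$. For four distinct rows, the following hold w.o.p.*

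*(i) If $z_i=z_{i'}$, then $D_Q(i,i';k,l)\le\tau$.*

*(ii) If $z_i=z_k=a$, $z_{i'}=z_l=b$ and $\|d_{ab}Q\|^2\ge25\tau^2\lceil m/L\rceil^{1/2}$, then $D_Q(i,i';k,l)>\tau$.*

*Proof.* Let $\xi=(\epsilon_i-\epsilon_{i'})Q$ and $\xi'=(\epsilon_k-\epsilon_l)Q$. These vectors are independent. For a fixed unit vector $u$ and either choice of $\tau$, (S.2) gives
$$\mathbb P(|\langle\xi,u\rangle|>\tau)\le2e^{-cL^{6/5}},$$
and likewise for $\xi'$. Conditioning on rows $k$ and $l$ proves (i).

For (ii), divide the $m$ coordinates into $\lceil m/L\rceil$ blocks of size at most $L$. The unit sphere of each block has a $1/2$-net with at most $5^L$ points. Hence w.o.p. $\|\xi'\|\le2\tau h$, where $h=\lceil m/L\rceil^{1/2}$. Put $x=\|d_{ab}Q\|$. W.o.p. we also have $|\langle d_{ab}Q,\xi'\rangle|\le\tau x$, and the component of $\xi$ along $d_{ab}Q+\xi'$ is at most $\tau$ in absolute value. So
$$D_Q(i,i';k,l)\ge\frac{x^2-\tau x}{x+2\tau h}-\tau.$$
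The right side exceeds $\tau$ when $x^2>3\tau x+4\tau^2h$, which holds if $x^2\ge25\tau^2h$. $\square$

*Proof of Lemma S.1.* For $d=d_{ab}$, Assumption 3 gives $\sum_jd_j^4\le n^{-2\kappa}\|d\|^4$. By Hoeffding's inequality, w.o.p.
$$\frac{\|d\|^2}{2L}\le\|dQ_0\|^2\le\frac{2\|d\|^2}L.$$
This proves the last claim. Given $J_0$, Lemma S.4(i) gives the NSP. Suppose $\|d_{ab}\|^2>L^6\sqrt n$. Then $\|d_{ab}Q_0\|^2\ge25L^4\sqrt p$ for large $n$. For $i\in C_a$ and $i'\in C_b$, Assumption 2 provides further rows $k\in C_a$ and $l\in C_b$. By Lemma S.4(ii), $i$ and $i'$ are not adjacent. $\square$

*Proof of Theorem 1.* Start with $M=\sqrt nL^7$. If $n_a\le n/M$, then (S.1) gives $\|d_{ab}\|^2\ge cM>L^6\sqrt n$ for all $b\ne a$. By Lemma S.1, $C_a$ is a component of $\Gamma$. By the NSP, every other component has more than $n/M$ rows. So step (a) removes exactly the clusters with $n_a\le n/M$ and leaves $R(M)$.

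For each of the $O(L)$ values of $M$ in (c), consider the graph built from the *deterministic* set $R(M)$. The matrix $Q_s(R(M)\setminus\{i,i',k,l\})$ has its nonzero rows in $J$. It is independent of the noise of the four omitted rows in the columns $J$. Thus Lemma S.4 applies conditionally on it, with $\tau=L^{3/5}$, and the graph has the NSP.

Next let $C_a,C_b\subset R(M)$ be distinct, with $n_a\le2n/M$. Take distinct $i,k\in C_a$ and $i',l\in C_b$. Lemma S.2 applies, since every cluster in $R(M)$ has at least $\sqrt n/L^7$ rows and loses at most four. Together with (S.1), it gives
$$\|d_{ab}Q_{s_*}\|^2\ge cM\ge25L^{6/5}(2M/L)^{1/2}.$$
The second inequality holds for large $n$ because $\sqrt M\ge L^{3/4}\gg L^{7/10}$. By Lemma S.4(ii), $C_a$ is a component. So this round removes exactly the clusters with $n/M<n_a\le2n/M$ and leaves $R(M/2)$.

W.o.p. these conclusions hold for all values of $M$ at once. On this event, induction shows that the actual set $R$ equals $R(M)$ at every round. $\square$

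## S.6 Proof of Lemma S.2

We use the following random matrix lemma, in which the signal may have growing rank and arbitrarily large norm. Put $g=\sqrt{p/n}$.

**Lemma S.5.** *Let $\Xi$ be an $n\times p$ matrix with independent centered entries and $\|\sqrt n\,\Xi_{ij}\|_{\psi_1}\le C$. Suppose its variances sum to $g$ in every row and to $1/g$ in every column. Let $\Lambda=\sum_{k\le r}\lambda_ku_kv_k^T$ be a deterministic singular value decomposition with $r\le n^{2/3}$. Let $v$ be a deterministic unit vector in the span of the $v_k$ such that, for a fixed $\delta_1>0$,*
$$\sum_{k:\,\lambda_k^2\ge1+\delta_1}\langle v,v_k\rangle^2\ge\delta_1.$$
*Then there is $c_1=c_1(\delta_1,B)>0$ for which the following holds w.o.p. For every matrix $\widetilde Y$ with $\|\widetilde Y-\Lambda-\Xi\|\le n^{-c}$, the projection of $v$ onto the top $r$ right singular vectors of $\widetilde Y$ has squared norm at least $c_1$.*

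Choose a level $s=s_*$ between $(1+\delta/8)\sigma^2$ and $(1+\delta/4)\sigma^2$. Write $X^\circ=P^\circ+E^\circ$, with both terms vanishing outside $T\times J$.

**Step 1: The variance sums are estimated uniformly.** Each $\widehat P_i$ averages a deterministic set of at least $n^{1/3}$ rows, whose centers lie within $L^3n^{1/4}$ of $\theta_{z_i}$. By Assumption 3 and (S.2), w.o.p.
$$\|\widehat E-E^\circ\|_\infty\le L^3n^{1/4-\kappa}+Ln^{-1/6}\le n^{-c}.$$
By Rosenthal's and Markov's inequalities with arbitrarily high moments, w.o.p. each row sum and column sum of the $(E^\circ_{ij})^2$ is within $n^{2/3}$ of its mean. Define
$$\alpha_i=sp-\sum_j\operatorname{Var}(E_{ij}^\circ),\qquad\beta_j=sn-\sum_i\operatorname{Var}(E_{ij}^\circ).$$
These numbers lie in $[cn,Cn]$ by Assumption 1. Hence w.o.p. $\widehat\alpha_i/\alpha_i$ and $\widehat\beta_j/\beta_j$ equal $1+O(n^{-c})$ for all $i$ and $j$.

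**Step 2: Padding equalizes the sums.** Put $\chi=(s\sqrt{np})^{1/2}$, and define
$$\Lambda=\frac{P^\circ}\chi,\qquad\Xi_{ij}=\frac1\chi\Big(E^\circ_{ij}+\Big(\frac{\alpha_i\beta_j}{\sum_k\alpha_k}\Big)^{1/2}g_{ij}\Big).$$
Since $\sum_i\alpha_i=\sum_j\beta_j$, the added variances sum to $\alpha_i$ in row $i$ and to $\beta_j$ in column $j$. They are also bounded. So $\Xi$ satisfies the conditions of Lemma S.5.

Both this ideal padding and the actual padding have the form $D_1(g_{ij})D_2$ with bounded diagonal matrices $D_1,D_2$. By Step 1, the corresponding diagonal matrices differ by $O(n^{-c})$. As $\|(g_{ij})\|\le C\sqrt n$ w.o.p., we obtain $\|Y/\chi-\Lambda-\Xi\|\le n^{-c}$.

**Step 3: Each difference has mass above the spectral threshold.** Write $\Lambda=\sum_{k\le r}\lambda_ku_kv_k^T$ with all $\lambda_k>0$. Here $r\le m\le n^{2/3}$. Fix $a\ne b$, and let $d^\circ$ be $d_{ab}$ with its coordinates in $J_0$ set to zero. Then $d^\circ=u^TP^\circ$, where
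$$u=\frac{\mathbf 1_{T\cap C_a}}{|T\cap C_a|}-\frac{\mathbf 1_{T\cap C_b}}{|T\cap C_b|}.$$
The unit vector $v=(d^\circ)^T/\|d^\circ\|$ lies in the span of the $v_k$, and $\langle v,v_k\rangle=\chi\lambda_k\langle u,u_k\rangle/\|d^\circ\|$. For large $n$, therefore,

$$\sum_k\frac{\langle v,v_k\rangle^2}{\lambda_k^2}\le\frac{\chi^2\|u\|^2}{\|d^\circ\|^2}\le\frac{s\sqrt{np}}{(1-2/L)^2W}\le\frac1{1+\delta/2}.$$

The directions with $\lambda_k^2<1+\delta/4$ thus carry at most $(1+\delta/4)/(1+\delta/2)\le1-\delta/6$ of the squared norm of $v$. Lemma S.5, with $\delta_1=\delta/6$ and $\widetilde Y=Y/\chi$, gives $\|d^\circ V\|^2\ge c_1\|d^\circ\|^2$ w.o.p.

**Step 4: Trimming is harmless.** Since $\|V\|_F^2=m$, at most $mL^2$ rows of $V$ have norm above $1/L$. By Assumption 3,
$$\|d_{ab}Q_s(T)-d^\circ V\|^2\le mL^2n^{-2\kappa}\|d_{ab}\|^2\le L^9n^{1/2-2\kappa}\|d_{ab}\|^2=o(\|d_{ab}\|^2).$$
Finally, $\|d^\circ\|^2\ge(1-2/L)\|d_{ab}\|^2$ by Lemma S.1. This proves the lemma. $\square$

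## S.7 Proof of Lemma S.5

We rely on the following result, stated for independent entries and with our sign convention. It requires no lower bound on the variances.

**Theorem S.1** (Erdős et al. (2019), Theorem 2.1 and Corollary 2.3). *Let $H$ be a real symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and centered. Suppose that each moment of the $\sqrt NH_{ij}$ is bounded uniformly. For $\operatorname{Im}\zeta>0$, let $\mathsf M(\zeta)$ be the diagonal matrix whose entries form the unique solution of*
$$\frac1{\mathsf M_{ii}}=\zeta-\sum_j\operatorname{Var}(H_{ij})\mathsf M_{jj},\qquad\operatorname{Im}\mathsf M_{ii}<0.$$
*For fixed $\zeta$ and deterministic $x,y\in\mathbb C^N$, w.o.p.*
$$\big|x^*\big((\zeta-H)^{-1}-\mathsf M\big)y\big|\le N^{-2/5}\|x\|\|y\|.$$
*Moreover, w.o.p. the spectrum of $H$ lies within $o(1)$ of the support of the measure whose Cauchy transform is $N^{-1}\operatorname{tr}\mathsf M$.*

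Apply this to $H=S(\Xi)$. Because the row and column sums are constant, $\mathsf M=\operatorname{diag}(\mathsf m_1I_n,\mathsf m_2I_p)$, where $1/\mathsf m_1=\zeta-g\mathsf m_2$ and $1/\mathsf m_2=\zeta-\mathsf m_1/g$. With $q=\mathsf m_1\mathsf m_2$, these equations give

$$\zeta^2=q+q^{-1}+g+g^{-1},\qquad\mathsf m_1=\frac{1+gq}\zeta,\qquad\mathsf m_2=\frac{1+q/g}\zeta.\tag{S.7}$$

The behavior at infinity selects the root with $|q|<1$. These functions extend analytically, with real values, to real $|\zeta|>x_+:=g^{1/2}+g^{-1/2}$. Hence $\|\Xi\|\le x_++o(1)$ w.o.p.

**The perturbed resolvent.** Fix $\zeta$ with $\operatorname{Im}\zeta>0$. Write
$$G=(\zeta-S(\Xi))^{-1},\qquad G_\Lambda=(\zeta-S(\Lambda+\Xi))^{-1},\qquad\widehat v=\binom0v,$$
and define the deterministic vector
$$w=\mathsf M^{-1}(\mathsf M^{-1}-S(\Lambda))^{-1}\widehat v.$$
Since $\operatorname{Im}\mathsf M^{-1}\succeq(\operatorname{Im}\zeta)I$ and $\|\mathsf M^{-1}\|=O(1)$, we have $\|w\|=O(1)$ uniformly in $\Lambda$. Also $w-S(\Lambda)\mathsf Mw=\widehat v$. It follows that
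$$(\zeta-S(\Lambda+\Xi))Gw=\widehat v-S(\Lambda)(G-\mathsf M)w.$$
Let $\Pi$ be the projection onto the $2r$-dimensional range of $S(\Lambda)$. Then
$$G_\Lambda\widehat v=Gw+G_\Lambda S(\Lambda)\,\Pi(G-\mathsf M)w.$$

The matrix $G_\Lambda S(\Lambda)=G_\Lambda(\zeta-S(\Xi))-I$ has bounded norm w.o.p., however large $\Lambda$ is. Applying Theorem S.1 to an orthonormal basis of the range of $\Pi$ gives
$$\|\Pi(G-\mathsf M)w\|=O(\sqrt r\,n^{-2/5})=o(1).$$
Replacing $\Lambda+\Xi$ by $\widetilde Y$ changes the resolvent by $o(1)$ in norm. To compute $\widehat v^T\mathsf Mw$, invert $\mathsf M^{-1}-S(\Lambda)$ on each invariant plane spanned by $(u_k,0)$ and $(0,v_k)$. We obtain, w.o.p.,

$$\widehat v^T(\zeta-S(\widetilde Y))^{-1}\widehat v=\widehat v^T\mathsf Mw+o(1)=\sum_k\langle v,v_k\rangle^2\frac{\mathsf m_2}{1-\lambda_k^2q}+o(1).\tag{S.8}$$

**The mass outside the bulk.** The function $\mathsf m_2/(1-\lambda^2q)$ is a diagonal entry of the inverse of a matrix with positive definite imaginary part. It therefore maps the upper half-plane to the lower one. It is also asymptotic to $1/\zeta$, so it is the Cauchy transform of a probability measure $\nu_\lambda$.

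For $\lambda>1$, this function has simple poles where $q=\lambda^{-2}$, that is, at
$$\pm(\lambda^2+\lambda^{-2}+g+g^{-1})^{1/2}.$$
By (S.7), $q'=2\zeta/(1-q^{-2})$, and the two residues sum to
$$\frac{1-\lambda^{-4}}{1+g\lambda^{-2}}.$$
This is the familiar overlap formula of Benaych-Georges and Nadakuditi (2012). Consequently there are $\eta,c_1>0$, depending only on $\delta_1$ and $B$, such that $\bar\nu=\sum_k\langle v,v_k\rangle^2\nu_{\lambda_k}$ gives mass at least $2c_1$ to $\{|x|\ge x_++3\eta\}$.

Let $\nu$ be the spectral measure of $S(\widetilde Y)$ at $\widehat v$. Choose a continuous $\psi:\mathbb R\to[0,1]$ that equals one for $|x|\le x_++\eta$ and vanishes for $|x|\ge x_++3\eta$. Since $x_+$ stays in a compact set, finitely many such functions suffice for all $n$. Each is a uniform limit of finite linear combinations of the functions $x\mapsto(\zeta-x)^{-1}$ with $\zeta\notin\mathbb R$. Using (S.8) and its conjugate at finitely many fixed points, we get $|\int\psi\,d(\nu-\bar\nu)|\le c_1$ w.o.p. Hence
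$$\nu\{|x|>x_++\eta\}\ge1-\int\psi\,d\nu\ge c_1.$$
The left side is the squared norm of the projection of $v$ onto the right singular vectors with singular value above $x_++\eta$. These are among the top $r$, because $\sigma_{r+1}(\widetilde Y)\le\|\Xi\|+n^{-c}<x_++\eta$. $\square$

## S.8 Proof of Theorem 5

By scaling, take $\sigma=1$, and put $\rho^2=(1-\delta/2)\sqrt{p/n}$. Suppose a random signal $P$ is added to standard Gaussian noise. Its likelihood ratio $\mathcal L$ against pure noise satisfies $\mathbb E_0\mathcal L^2=\mathbb Ee^{\langle P,P'\rangle}$, where $P'$ is an independent copy of $P$. The Paley–Zygmund inequality gives

$$\mathbb P_0(\mathcal L>1/2)\ge\frac1{4\,\mathbb E_0\mathcal L^2}.\tag{S.9}$$

Each prior below lies in its required class with probability $1-o(1)$. Conditioning on this event changes error probabilities by $o(1)$.

**Part (i).** Under both hypotheses, place $k-1$ clusters of size two at the points $an(1,\dots,1)$, for $1\le a<k$. Their rows carry no information. There remain $n'\ge(1-\delta/4)n$ rows. Under the null, they all have center zero. Under the alternative, row $i$ has center $\rho x_iw/\sqrt p$, where $x\in\{\pm1\}^{n'}$ and $w\in\{\pm1\}^p$ are independent and uniform.

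Assumption 3 holds because $\kappa<1/2$. With probability tending to one, the Ward distance of the two new clusters is $(1-o(1))n'\rho^2\ge(1-\delta)\sqrt{np}$. All other Ward distances are much larger.

Put $\vartheta=(1-\delta/2)^2$. The bound $\cosh t\le e^{t^2/2}$ gives
$$\mathbb E_0\mathcal L^2=\mathbb E\exp\Big(\frac{\rho^2}p\langle x,x'\rangle\langle w,w'\rangle\Big)\le\mathbb E\exp\Big(\frac{\vartheta\langle w,w'\rangle^2}{2p}\Big)\le(1-\vartheta)^{-1/2}.$$
For the last step, write $e^{t^2/2}=\mathbb Ee^{tZ}$ with $Z$ standard normal, and use the same bound again. The sum of the average errors of any test is at least $\mathbb E_0\min(1,\mathcal L)$, which is bounded below by (S.9).

**Part (ii).** Let $\pi$ have length $r+1$. Choose $\varphi_a\in\mathbb R^r$ so that the square matrix with rows $\sqrt{\pi_a}(1,\varphi_a^T)$ is orthogonal. Then
$$\sum_a\pi_a\varphi_a=0,\qquad\sum_a\pi_a\varphi_a\varphi_a^T=I_r,\qquad\|\varphi_a-\varphi_b\|^2=\frac1{\pi_a}+\frac1{\pi_b}\quad(a\neq b).$$
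Draw the labels independently from $\pi$, and set $\theta_a^T=\rho U\varphi_a$, where $U$ is a uniformly random $p\times r$ matrix with orthonormal columns. If $r=0$, then $\mathcal L=1$. Otherwise, with probability tending to one, $W=(1+o(1))n\rho^2$ and Assumption 3 holds.

Let $O=U^TU'$ for an independent copy $U'$. Given $O$, the inner product $\langle P,P'\rangle$ is a sum of $n$ independent centered variables. Each has variance $\rho^4\|O\|_F^2$ and absolute value at most $b_0=\sqrt{\gamma_0}/\min_a\pi_a$. A centered variable $Z$ with $|Z|\le b_0$ satisfies $\mathbb Ee^Z\le\exp(e^{b_0}\mathbb EZ^2/2)$. Choose $\gamma_0$ so small that $\vartheta'=e^{b_0}\vartheta<1$. Then
$$\mathbb E_0\mathcal L^2\le\mathbb E\exp(\vartheta'p\|O\|_F^2/2).$$

The matrix $O$ is distributed as an $r\times r$ corner of a Haar orthogonal matrix. Its density on $\{\|O\|<1\}$ is $c_p\det(I-O^TO)^{(p-2r-1)/2}$ (Eaton (1989), Chapter 7). Integrating over $\|O\|_F\le p^{-1/2}$ shows that $c_p=O(p^{r^2/2})$. Since $\det(I-O^TO)\le e^{-\|O\|_F^2}$, we conclude that
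$$\mathbb E_0\mathcal L^2\le c_p\int\exp\Big(-\tfrac12\big((1-\vartheta')p-2r-1\big)\|O\|_F^2\Big)\,dO=O(1).$$
After decreasing $\gamma_0$ if necessary, the same bound holds for the likelihood ratio $\mathcal L'$ built from $\pi'$.

Both likelihood ratios are convex functions of $X$, being mixtures of exponentials of affine functions. Both are even, because $U$ and $-U$ have the same law. Thus $\{\mathcal L\le1/2\}$ and $\{\mathcal L'\le1/2\}$ are symmetric convex sets. By the Gaussian correlation inequality (Royen (2014)), such sets are nonnegatively correlated under $\mathbb P_0$, and hence so are their complements. Therefore
$$\mathbb E_0\min(\mathcal L,\mathcal L')\ge\tfrac12\,\mathbb P_0(\mathcal L>1/2)\,\mathbb P_0(\mathcal L'>1/2).$$
By (S.9), the right side is bounded away from zero. The left side is the smallest possible sum of the two average errors, which completes the proof. $\square$
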